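\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Uniqueness in Independent Subspace Analysis]{Uniqueness in Independent Subspace Analysis without Moment Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Independent subspace analysis (ISA) splits a random vector linearly into independent blocks. Its uniqueness theorem assumes a finite covariance, no noise, and square mixing, although none of these is needed for scalar sources. We prove that the decomposition into irreducible blocks is unique for every nondegenerate distribution, and extend this to unknown Gaussian noise and to infinitely many sources. For overcomplete mixtures, the answer depends on the tails. Any number of bounded irreducible sources of dimension at most $m$ is identifiable if every $m+1$ of the subspaces are linearly independent. This gives the sharp threshold $d\geq m(m+1)$ for generic mixing into $\R^d$. For arbitrary laws, however, a single linear relation involving a multidimensional source destroys uniqueness, even when all moments are finite.
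\end{abstract}

\maketitle

\section{Introduction}
Independent subspace analysis (ISA) models data as a linear mixture of independent sources, each of which may be a vector with dependent coordinates \cite{cardoso,hyvarinen}. It is used for unsupervised feature learning \cite{hyvarinen,le} and for causal discovery in linear non-Gaussian models \cite{dai}. In these applications the recovered subspaces are interpreted as properties of the data, which presumes that the data distribution determines them.

For scalar sources, that is, for independent component analysis (ICA), this question is well understood. The mixing directions of non-Gaussian sources are identifiable without any moment assumption, under unknown Gaussian noise, and for any number of sources \cite{klr,comon,eriksson,davies}. For vector sources much less is known. Gutch and Theis \cite{gutch} proved uniqueness for noiseless, square mixtures with finite covariance. Their assumption makes it possible to whiten the data and to differentiate the characteristic function twice, and it excludes standard heavy-tailed models such as stable and Cauchy sources. The scalar proof does not carry over either, because it examines the characteristic function only near the origin. That suffices to recognize a Gaussian variable, but not to recognize independence: a characteristic function may factor near the origin without factoring everywhere.

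\subsection{Contributions}
We study the model
\begin{equation}\label{eq:model}
X=Y_1+\dots+Y_k+N,\qquad Y_i\in E_i\subset\R^d,
\end{equation}
where the summands are independent, the $E_i$ are unknown subspaces, and $N$ is Gaussian with unknown mean and covariance.

Our first result removes the covariance assumption from the Gutch--Theis theorem and puts nothing in its place (Theorem~\ref{thm:noiseless}). Uniqueness persists under noise whenever the $E_i$ are linearly independent (Theorem~\ref{thm:noisy}). It also holds for noiseless mixtures of countably many sources (Theorem~\ref{thm:countable}), which identifies the innovations of invertible multivariate linear processes without moments. All three results follow from a commutation principle for arbitrary characteristic functions. The main step in its proof is an identity that moves an arbitrarily large frequency into a direction along which the law is Gaussian, where analytic continuation is available.

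We then turn to overcomplete mixtures in which every $m+1$ of the subspaces are linearly independent, where $m$ bounds the source dimensions. Such an arrangement is identifiable for all source laws that remain irreducible under noise if and only if its linear relations involve scalar sources only (Theorem~\ref{thm:criterion}). For bounded, sub-Gaussian, elliptical, or infinitely divisible sources, it is identifiable regardless of the number of sources (Theorem~\ref{thm:over}). The number $m+1$ cannot be lowered, even for generic subspaces (Theorem~\ref{thm:generic}). To our knowledge, no general uniqueness theorem was previously available for noisy or for overcomplete ISA, even with all moments finite.

\subsection{Related Literature}
ISA was introduced in \cite{cardoso}. Uniqueness in terms of irreducible blocks was formulated by Theis \cite{theis} and established under finite covariance in \cite{gutch}, which is the closest earlier work. Related results cover the non-Gaussian subspace \cite{tkm} and ICA in Hilbert spaces \cite{gutchinf}. The scalar theory rests on \cite[Chapter 10]{klr}; see \cite{forre} for a recent account and \cite{wang} for overcomplete ICA with a Gaussian source. Uniqueness of linear process representations is known for scalar processes with finite variance \cite{cheng} or in a stable domain of attraction \cite{gz}, and for multivariate processes under further conditions on the innovations \cite{chan}.

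Several ingredients of our proofs have earlier sources. The local half of the commutation principle applies Harrison's argument for forms of degree at least three \cite{harrison} to the third derivative of a logarithm. Eliminating sources by differentiation goes back to the Darmois--Skitovich theorem and its vector versions \cite{go,khatri,klr}. Factorization up to the exponential of a polynomial is the $Q$-independence of \cite{ks}, and our notion of identifiability follows the form of Kruskal's theorem \cite{kruskal}. Distinct characteristic functions that agree near the origin are classical \cite{lukacs}. Gong, Rioux, and Goldfeld \cite[Proposition 4.4]{grg} pair analytic continuation with perturbations localized in frequency to decide when a sliced Gromov--Wasserstein distance separates distributions. We use both techniques in Section~\ref{sec:over}.

\section{Background and Preliminaries}
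We write $\varphi_Y(t)=\EE e^{i\ip{t}{Y}}$ for the characteristic function of $Y$. Gaussian vectors may be degenerate, so constants count as Gaussian. A random vector is \emph{nondegenerate} if it is not supported on an affine hyperplane. Subspaces are \emph{linearly independent} if their sum is direct, and $E\ominus K$ is the orthogonal complement of $K$ in $E$. For a linear idempotent $P$ we put $P'=I-P$.

\subsection{Models and Identifiability}
A \emph{model} is a representation \eqref{eq:model} in which the $E_i$ are nonzero and any two of them intersect trivially. Its \emph{size} is $\sum_i\dim E_i$. The usual notation is recovered by writing $Y_i=A_iS_i$ for an injective matrix $A_i$ with range $E_i$. We compare \eqref{eq:model} with a second model of the same law,
\begin{equation}\label{eq:second}
X\stackrel{d}{=}Z_1+\dots+Z_l+M,\qquad Z_j\in F_j,\quad M\text{ Gaussian}.
\end{equation}
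It is a \emph{coarsening} of \eqref{eq:model} if $F_j=\bigoplus_{i\in I_j}E_i$ for some partition $(I_j)$ of $\{1,\dots,k\}$.

\begin{definition}[Identifiability]
The model \eqref{eq:model} is \emph{$m$-identifiable} if every model \eqref{eq:second} with $\max_j\dim F_j\leq m$ has at least the size of \eqref{eq:model}, with equality only for coarsenings.
\end{definition}

Nothing is assumed about the laws of the $Z_j$. Two $m$-identifiable models with the same law and with sources of dimension at most $m$ must have the same subspaces. In the overcomplete case some bound $m<d$ is needed, since $X$ is itself a model with one source.

\subsection{Irreducible Sources}
Let $Y$ take values in $E$. A \emph{factorization} of $Y$ consists of nonzero subspaces with $E=U\oplus U'$ and a polynomial $p$ with $p(0,0)=0$ such that
\begin{equation}\label{eq:factor}
\varphi_Y(u+v)=\varphi_Y(u)\varphi_Y(v)e^{p(u,v)},\qquad u\in U,\ v\in U'.
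\end{equation}

\begin{definition}[Irreducibility]
A non-Gaussian source $Y$ is
\begin{enumerate}[(i)]
\item \emph{irreducible} if it has no factorization with $p=0$;
\item \emph{noise-irreducible} if it has none with $\deg p\leq2$;
\item \emph{strongly irreducible} if it has none at all;
\item \emph{locally irreducible} if no identity \eqref{eq:factor} holds even in a neighborhood of the origin.
\end{enumerate}
\end{definition}

Each notion implies the preceding one, and all are invariant under invertible affine maps. For scalar sources, each just means non-Gaussian. Notion (i) is the usual one \cite{theis,gutch}: $Y$ is not a sum of independent vectors on complementary proper subspaces.

In \eqref{eq:factor} we necessarily have $p(u,0)=p(0,v)=0$ and $p(-u,-v)=\overline{p(u,v)}$. Thus $p=0$ if $\deg p\leq1$, and $p$ is a real bilinear form if $\deg p\leq 2$. Such a form is cancelled by adding Gaussian noise with covariance form $2p(u,v)+C(\|u\|^2+\|v\|^2)$ for large $C$. Hence (ii) says exactly that $Y+N$ is irreducible for every independent Gaussian $N$ on $E$.

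We use Marcinkiewicz's theorem in its local form; see \cite[Chapter 7]{lukacs}.

\begin{lemma}[Marcinkiewicz]\label{lem:marc}
If a characteristic function coincides near the origin with the exponential of a polynomial, then the law is Gaussian.
\end{lemma}

For common source laws, the stronger notions follow from the weaker ones. The next result is proved in Appendix~\ref{app:classes}.

\begin{proposition}[Classes of sources]\label{prop:classes}
The following sources are locally irreducible:
\begin{enumerate}[(a)]
\item strongly irreducible sources with $\EE e^{c\|Y\|}<\infty$ for some $c>0$;
\item noise-irreducible sub-Gaussian sources, and irreducible bounded sources;
\item non-Gaussian elliptical sources, i.e., invertible affine images of non-Gaussian spherically symmetric vectors.
\end{enumerate}
Noise-irreducible infinitely divisible sources are strongly irreducible, and their characteristic functions have no zeros.
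\end{proposition}

\section{Uniqueness for Linearly Independent Subspaces}

We begin with the setting of \cite{gutch}. The following theorem is proved in Section~\ref{pf:finite}.

\begin{theorem}[Uniqueness of ISA]\label{thm:noiseless}
Let $X$ be any nondegenerate random vector in $\R^d$. There is a decomposition $\R^d=E_0\oplus E_1\oplus\dots\oplus E_k$ for which the components of $X$ are independent, the component in $E_0$ is Gaussian, and all others are irreducible. The subspace $E_0$, possibly zero, and the set $\{E_1,\dots,E_k\}$ are unique.
\end{theorem}

With noise, an unknown covariance couples the blocks, so that no linear transformation of $X$ need have independent components. The subspaces are nevertheless determined.

\begin{theorem}[Noisy ISA]\label{thm:noisy}
Suppose that the $E_i$ in \eqref{eq:model} are linearly independent and that the sources are noise-irreducible. Then the model is $d$-identifiable. If \eqref{eq:second} has the same size, then each $Z_j$ has the law of $\sum_{i\in I_j}Y_i$ after a suitable independent Gaussian vector is added to each of the two.
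\end{theorem}

The hypothesis on the sources is necessary. If $Y_1+N_1$ splits for some Gaussian $N_1$ on $E_1$, then the model with $N=N_1$ has a strict refinement of the same size.

\subsection{A Commutation Principle}
Let $V$ be a real vector space of any dimension. Let $\varphi:V\to\mathbb C$ restrict to a characteristic function on every finite-dimensional subspace. A linear idempotent $P$ on $V$ is a \emph{splitting} if
\begin{equation}\label{eq:split}
\varphi(x+y)=\varphi(x)\varphi(y)e^{b(x,y)},\qquad x\in PV,\ y\in P'V,
\end{equation}
for some real bilinear form $b$. It is \emph{exact} if $b=0$. A vector $u\in V$ is a \emph{Gaussian direction} if there is a real linear functional $\ell_u$ with
\begin{equation}\label{eq:gdir}
\varphi(t+su)=\varphi(t)\varphi(su)e^{s\ell_u(t)},\qquad t\in V,\ s\in\R.
\end{equation}
Multiplying $\varphi$ by a Gaussian characteristic function changes neither its splittings nor its Gaussian directions.

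\begin{proposition}[Commutation]\label{prop:commute}
If $P$ and $Q$ are splittings, then every vector in the range of $PQ-QP$ is a Gaussian direction.
\end{proposition}

The conclusion \eqref{eq:gdir} holds at all frequencies $t$, including those separated from the origin by zeros of $\varphi$. This is essential. Section~\ref{pf:criterion} exhibits irreducible sources that share all their moments with a product law, so arguments confined to cumulants, or to a neighborhood of the origin, cannot yield the theorems above. The proof is in Section~\ref{pf:commute}.

\subsection{Infinitely Many Sources}
By the \emph{closed span} of a family of random vectors we mean the closure, under convergence in probability, of the linear span of their coordinates and the constants.

\begin{theorem}[Countable ISA]\label{thm:countable}
Let $(S_i)_{i\in I}$ and $(T_j)_{j\in J}$ be two countable independent families of finite-dimensional random vectors with the same closed span. Suppose that each $S_i$ is irreducible and each $T_j$ is nondegenerate. Then $I$ has a partition into finite sets $I_j$ such that $T_j$ is an invertible affine image of $(S_i)_{i\in I_j}$.
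\end{theorem}

This applies to blind deconvolution. Consider a process $X_t=\sum_{s\in\mathbb Z}A_s\varepsilon_{t-s}$, where the series converges in probability and the $\varepsilon_t$ are i.i.d.\ nondegenerate vectors. Call this representation \emph{invertible} if the coordinates of $\varepsilon_0$ lie in the closed span of $(X_t)_{t\in\mathbb Z}$.

\begin{corollary}[Linear processes]\label{cor:process}
Suppose that $(X_t)$ has invertible representations with innovations $(\varepsilon_t)$ and $(\eta_t)$. Suppose that the decomposition of $\varepsilon_t$ in Theorem~\ref{thm:noiseless} has no Gaussian part, and let $\varepsilon^{(1)}_t,\dots,\varepsilon^{(k)}_t$ be its irreducible components. Then there are integers $\tau_1,\dots,\tau_k$ and an invertible affine map $C$ such that $\eta_t=C\big(\varepsilon^{(1)}_{t+\tau_1},\dots,\varepsilon^{(k)}_{t+\tau_k}\big)$ for all $t$.
\end{corollary}

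Both statements are proved in Section~\ref{pf:countable}.

\section{Overcomplete Mixtures}\label{sec:over}

We now allow linear relations among the subspaces. We call them \emph{$r$-wise independent} if every subfamily with at most $r$ members is linearly independent.

\subsection{Arbitrary Source Laws}
Theorem~\ref{thm:noisy} and the classical theorem for overcomplete ICA both hold for arbitrary tails. The next result, proved in Section~\ref{pf:criterion}, shows exactly how far they can be combined.

\begin{theorem}[Criterion for arbitrary tails]\label{thm:criterion}
Let $E_1,\dots,E_k$ be $(m+1)$-wise independent subspaces of dimension at most $m$. The following are equivalent.
\begin{enumerate}[(i)]
\item Every model on these subspaces with noise-irreducible sources is $m$-identifiable.
\item Each $E_i$ of dimension at least two intersects the sum of the other subspaces trivially.
\end{enumerate}
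If (ii) fails, then for each $\alpha\in(0,1)$ there is a noiseless counterexample to (i) whose sources are strongly irreducible, have smooth densities, and satisfy $\EE\exp(\|Y_i\|^\alpha)<\infty$.
\end{theorem}

\begin{example}[One extra dimension]\label{ex:planes}
Let $d=2k-1\geq7$, and take $a_1,\dots,a_{2k}\in\R^d$ such that any $d$ of them are linearly independent. The pairings $(a_1,a_2),(a_3,a_4),\dots$ and $(a_2,a_3),\dots,(a_{2k},a_1)$ span two $3$-wise independent families of planes with no common member. The construction in Section~\ref{pf:criterion} places strongly irreducible sources on both families so that the two mixtures have the same law.
\end{example}

\subsection{Any Number of Sources}
The counterexamples hide the dependence within a source at frequencies where the other characteristic functions vanish. Once this is excluded, the number of sources is unrestricted.

\begin{theorem}[Overcomplete ISA]\label{thm:over}
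Suppose that the $E_i$ in \eqref{eq:model} are $(m+1)$-wise independent, and that either
\begin{enumerate}[(a)]
\item every source is locally irreducible, or
\item every source is strongly irreducible and $\varphi_X$ has no zeros.
\end{enumerate}
Then the model is $m$-identifiable.
\end{theorem}

For $m=1$ the condition on the subspaces is the familiar requirement that no two mixing directions be collinear \cite{klr,eriksson}. By Proposition~\ref{prop:classes}, case (a) covers all irreducible bounded sources, as well as non-Gaussian elliptical sources with arbitrary tails. Case (b) covers noise-irreducible stable sources. For strongly irreducible sources, one exponential moment is therefore sufficient, while by Theorem~\ref{thm:criterion} no stretched exponential moment is. The proof is in Section~\ref{pf:over}.

\subsection{Generic Mixing}
The independence requirement in Theorem~\ref{thm:over} is optimal, and not only for special arrangements.

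\begin{theorem}[Sharp threshold]\label{thm:generic}
Let $m\geq2$, $k\geq m+2$, and $d\geq2m$. For Lebesgue-almost every $(A_1,\dots,A_k)\in(\R^{d\times m})^k$, the ranges $E_i$ of the $A_i$ have the following property. Every model on these subspaces with bounded irreducible sources is $m$-identifiable if and only if $d\geq m(m+1)$.
\end{theorem}

For instance, six sensors identify any number of generically placed bounded irreducible planar sources, whereas five sensors can fail for four such sources. See Section~\ref{pf:generic} for the proof.

\section{Proofs of Main Results}

We collect some elementary facts about Gaussian directions, which are verified in Appendix~\ref{app:gdir}.

\begin{lemma}\label{lem:gdir}
\leavevmode
\begin{enumerate}[(i)]
\item If \eqref{eq:gdir} holds for all $t\in V$ and all $s$ in a fixed neighborhood of $0$, then it holds for all $s$.
\item The Gaussian directions form a subspace $\Gamma(\varphi)$. For $u\in\Gamma(\varphi)$, the function $s\mapsto\varphi(su)$ is a Gaussian characteristic function with variance $-\ell_u(u)$.
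\item If $P$ is a splitting and $u\in\Gamma(\varphi)$, then $Pu\in\Gamma(\varphi|_{PV})$.
\item If $Y$ is irreducible on $E$, then $\Gamma(\varphi_Y|_E)=\{0\}$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:commute}}\label{pf:commute}
We have $PQ-QP=PQP'-P'QP$, and $P'$ is a splitting as well. It therefore suffices to show that the range of $W\coloneqq P'QP$ consists of Gaussian directions. Put $W^\dagger\coloneqq PQP'$. Fix $a\in V$, and choose $s_0>0$ such that $\varphi(sa)\neq0$ for $|s|\leq s_0$.

\medskip\noindent\textbf{Step 1: A local identity.}
Let $V_0\subset V$ be any finite-dimensional subspace. Let $L$ be spanned by $V_0$, by $a$, and by their images under products of at most four factors from $\{P,Q\}$. Choose a convex open set $O\subset L$ that contains $\{sa:|s|\leq s_0\}$ and on which $\varphi\neq0$. Let $\psi$ be the continuous logarithm of $\varphi$ on $O$ with $\psi(0)=0$.

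For $x\in PV$, $y\in P'V$, and any $w\in V$, four applications of \eqref{eq:split} give
\[
\varphi(w+x+y)\varphi(w)=\varphi(w+x)\varphi(w+y)e^{b(x,y)}.
\]
By continuity, the mixed second difference of $\psi$ over any such parallelogram inside $O$ equals $b(x,y)$. The same holds for a mollification $\psi_\epsilon$ on a slightly smaller convex set, so $\partial_x\partial_y\psi_\epsilon$ is constant there for $x\in PV\cap L$ and $y\in P'V\cap L$.

Let $T$ be the third derivative of $\psi_\epsilon$ at a point, a symmetric trilinear form on $L$. We have shown that $T(Px,P'y,z)=0$ whenever the arguments lie in $L$. Hence
\[
T(Px,y,z)=T(Px,Py,z)=T(x,Py,z)
\]
whenever $x,y,z,Px,Py\in L$, and likewise for $Q$. For $x\in P'V_0$ and $y,z\in W^\dagger V_0+\R a$, it follows that
\[
T(PQx,y,z)=T(Qx,Py,z)=T(x,Py,Qz)=T(Px,y,Qz)=0 .
\]
Now consider $\psi_\epsilon(z+sa)$ for $z$ in a small ball of $W^\dagger V_0$ and $|s|\leq s_0$. Its first derivatives in $z$ are affine functions of $(z,s)$. Thus $\psi_\epsilon(z+sa)-\psi_\epsilon(sa)$ has the form $q(z)+s\gamma(z)$, with $\deg q\leq2$ and $\gamma$ linear. Such functions form a finite-dimensional space, so the limit as $\epsilon\to0$ has the same form. For small $z$ we obtain $\varphi(z)=e^{q(z)}$ and
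\begin{equation}\label{eq:local}
\varphi(z+sa)=\varphi(z)\varphi(sa)e^{s\gamma(z)},\qquad |s|\leq s_0 .
\end{equation}
Replacing $(z,s)$ by $(-z,-s)$ and conjugating shows that $\gamma$ is real.

\medskip\noindent\textbf{Step 2: Continuation in $z$.}
Fix any $z\in W^\dagger V_0$. The map $(r,s)\mapsto\varphi(rz+sa)$ is the characteristic function of a pair of random variables, the first of which is Gaussian by Lemma~\ref{lem:marc}. It is therefore entire in $r$ for each real $s$. Since \eqref{eq:local} holds at $rz$ for small $r$, it holds at $z$, with the same $s_0$. As $\varphi(z)\varphi(sa)\neq0$, the value $\gamma(z)$ does not depend on $V_0$. We conclude that \eqref{eq:local} holds for all $z\in W^\dagger V$, with a single real linear functional $\gamma$.

\medskip\noindent\textbf{Step 3: Exchanging the two frequencies.}
For a splitting $R$ with bilinear form $b$, define $\rho_R(t)=\varphi(R't)e^{b(Rt,R't)}$, so that $\varphi(t)=\rho_R(t)\varphi(Rt)$. For all $t,x\in V$, \eqref{eq:split} gives
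\[
\varphi(t+Rx)=\rho_R(t)\,\varphi(Rt+Rx)\,e^{b(Rx,R't)},\qquad
\varphi(Rt+x)=\rho_R(x)\,\varphi(Rt+Rx)\,e^{b(Rt,R'x)}.
\]
Without dividing by any value of $\varphi$, we deduce
\begin{equation}\label{eq:exchange1}
\rho_R(x)\,\varphi(t+Rx)=\rho_R(t)\,\varphi(Rt+x)\,e^{\beta_R(t,x)},
\end{equation}
where $\beta_R$ is real and bilinear. Apply \eqref{eq:exchange1} with $(R,t,x)$ replaced successively by $(P',t,QPx)$, $(Q,P't,Px)$, and $(P,QP't,x)$. Chaining the three identities yields
\begin{equation}\label{eq:exchange}
K_1(x)\,\varphi(t+Wx)=K_2(t)\,\varphi(W^\dagger t+x)\,e^{\beta(t,x)},
\end{equation}
where $\beta$ is real and bilinear and
\[
K_1(x)=\rho_P(x)\rho_Q(Px)\rho_{P'}(QPx),\qquad K_2(t)=\rho_{P'}(t)\rho_Q(P't)\rho_P(QP't).
\]
By the definition of $\rho_R$, these satisfy $\varphi(x)=K_1(x)\varphi(Wx)$ and $\varphi(t)=K_2(t)\varphi(W^\dagger t)$.

Take $x=sa$ with $|s|\leq s_0$, and let $t\in V$ be arbitrary. Step 2 applies to the right-hand side of \eqref{eq:exchange}. With $\ell(t)=\gamma(W^\dagger t)+\beta(t,a)$, we get
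\[
K_1(sa)\,\varphi(t+sWa)=K_2(t)\varphi(W^\dagger t)\,\varphi(sa)\,e^{s\ell(t)}=\varphi(t)\,K_1(sa)\,\varphi(sWa)\,e^{s\ell(t)}.
\]
The factor $K_1(sa)$ is nonzero because $\varphi(sa)\neq0$. Cancelling it and using Lemma~\ref{lem:gdir}(i) shows that $Wa$ is a Gaussian direction.\qed

\subsection{Proof of Theorems~\ref{thm:noiseless} and \ref{thm:noisy}}\label{pf:finite}
We first pass to the frequency side. Let $Y=\sum_iY_i$ have independent components in $E=\bigoplus_iE_i$. Let $R_i:E\to E$ be the projection onto $E_i$ along the other summands, and put $P_i=R_i^\intercal$ and $U_i=P_iE$. The $P_i$ are exact splittings of $\varphi_Y|_E$, and $E=\bigoplus_iU_i$. Orthogonal projection maps $U_i$ isomorphically onto $E_i$ and identifies $\varphi_Y|_{U_i}$ with $\varphi_{Y_i}|_{E_i}$.

Suppose that all $Y_i$ are irreducible. Lemma~\ref{lem:gdir}(iii) and (iv) give
\begin{equation}\label{eq:nogauss}
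\Gamma(\varphi_Y|_E)=\{0\}.
\end{equation}
By Proposition~\ref{prop:commute}, every splitting $Q$ of $\varphi_Y|_E$ commutes with each $P_i$, and so restricts to a splitting on $U_i$. This restriction is zero or the identity if $Q$ is exact or if $Y_i$ is noise-irreducible. Therefore
\begin{equation}\label{eq:boolean}
\text{$Q$ is a sum of some of the $P_i$, if $Q$ is exact or all $Y_i$ are noise-irreducible.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:noiseless}]
For existence, take a direct sum decomposition with independent components and as many nonzero summands as possible. Each component is irreducible or a scalar Gaussian, and we collect the Gaussian ones into $E_0$.

For uniqueness, let $U_0,\dots,U_k$ be dual to any decomposition as in the theorem. Clearly $U_0\subset\Gamma(\varphi_X)$, and Lemma~\ref{lem:gdir}(iii) and (iv) give the reverse inclusion. For $u\in U_0$ we have $\ell_u(t)=-\ip{\Sigma u}{t}$, where $\Sigma$ is the covariance of the Gaussian component. Nondegeneracy gives $\Sigma U_0=E_0$, whence
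\[
V_1\coloneqq\bigcap_{u\in\Gamma(\varphi_X)}\ker\ell_u=E_0^\perp=U_1\oplus\dots\oplus U_k .
\]
Thus $U_0$ and $V_1$ depend only on the law of $X$. Given two decompositions, apply \eqref{eq:boolean} to $\varphi_X|_{V_1}$ in both directions. Each summand of $V_1$ in either decomposition is a sum of summands of the other, so the two sets $\{U_1,\dots,U_k\}$ coincide. Finally, $E_i=(\sum_{j\neq i}U_j)^\perp$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
Write $Y=\sum_iY_i$, $Z=\sum_jZ_j$, $E=\bigoplus_iE_i$, and $F=\sum_jF_j$. Since $\varphi_Y\varphi_N=\varphi_Z\varphi_M$, the functions $\varphi_Y$ and $\varphi_Z$ have the same Gaussian directions. By \eqref{eq:nogauss},
\[
F^\perp\subset\Gamma(\varphi_Z)=\Gamma(\varphi_Y)=E^\perp .
\]
Hence $E\subset F$ and $\sum_j\dim F_j\geq\dim E$.

If equality holds, then $E=\bigoplus_jF_j$. The transposes of the associated projections are exact splittings of $\varphi_Z|_E$, and hence splittings of $\varphi_Y|_E$. By \eqref{eq:boolean}, each of these projections is a sum of some of the $R_i$, so \eqref{eq:second} is a coarsening. Projecting both models orthogonally onto $E$, and then onto $F_j$ along the other summands, proves the assertion about $Z_j$.
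\end{proof}

This last proof did not require the $F_j$ to be nonzero or to intersect trivially. We use this in Section~\ref{pf:criterion}.

\subsection{Proof of Theorem~\ref{thm:countable} and Corollary~\ref{cor:process}}\label{pf:countable}
Let $V$ be the common closed span, and set $\varphi(x)=\EE e^{ix}$ for $x\in V$. Let $U_i$ be the linear span of the coordinates of $S_i$, and let $V_i$ be the closed span of $(S_{i'})_{i'\neq i}$. Irreducible vectors are nondegenerate, so $U_i$ contains no nonzero constant. Since $V_i$ is independent of $S_i$, we get $U_i\cap V_i=\{0\}$. The sum of a closed subspace and a finite-dimensional one is closed, so $V=U_i\oplus V_i$. The projection $P_i$ onto $U_i$ along $V_i$ is an exact splitting. Define $\tilde U_j$ and $Q_j$ from the $T_j$ in the same way.

If $P_ix=0$ for every $i$, then $x$ is constant. Indeed, every bounded function of $x$ is unchanged when any one $S_i$ is integrated out, and hence when finitely many are. The claim then follows from Kolmogorov's zero--one law. The same holds for the $Q_j$. By Lemma~\ref{lem:gdir}(iii) and (iv), every Gaussian direction is therefore constant. Proposition~\ref{prop:commute} shows that $P_i$ and $Q_j$ commute on the quotient of $V$ by the constants, and we now work in that quotient.

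The projection $Q_j$ preserves $U_i$ and splits it into two independent parts. By irreducibility, it acts on $U_i$ as zero or as the identity. It cannot act as zero for every $j$, so $U_i\subset\tilde U_j$ for exactly one $j$. Let $I_j=\{i:U_i\subset\tilde U_j\}$, which is finite because the $U_i$ are linearly independent. If $y\in\tilde U_j$ and $i\notin I_j$, then $P_iy=P_iQ_jy=Q_jP_iy=0$. Thus $y-\sum_{i\in I_j}P_iy$ is annihilated by every $P_i$, and so it vanishes in the quotient. Hence $\tilde U_j=\bigoplus_{i\in I_j}U_i$ modulo constants, which proves the theorem.

For the corollary, apply the theorem to the families $(\varepsilon_t^{(r)})_{r,t}$ and $(\eta_t)_t$. It expresses $\eta_0$ through a finite set $I_0$ of pairs $(r,t)$. By invertibility, both innovation sequences are limits of time-invariant filters of $(X_t)$, so they are jointly stationary. Consequently, $\eta_t$ is the same affine function of the blocks indexed by the time shift of $I_0$ by $t$. These shifts partition $\{1,\dots,k\}\times\mathbb Z$, so $I_0$ contains exactly one pair $(r,\tau_r)$ for each $r$.\qed

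\subsection{Proof of Theorem~\ref{thm:over}}\label{pf:over}
Identify real polynomials on a subspace $E$ with constant-coefficient differential operators, so that $\ip{u}{\cdot}$ corresponds to $\partial_u$. Let $\fm$ be the ideal of polynomials that vanish at $0$. For a continuous function $\psi$ on a ball of $E$ centered at $0$, or on all of $E$, define
\[
\fa(\psi)\coloneqq\{f:\ f(\partial)\psi\text{ is a polynomial, in the sense of distributions}\}.
\]
This is an ideal with two useful properties.
\begin{enumerate}[(P1)]
\item If $\fm^nf\subset\fa(\psi)$ for some $n$, then $f\in\fa(\psi)$. Indeed, a distribution whose first derivatives are polynomials is a polynomial.
\item Suppose that $\psi(0)=0$, that $E=U\oplus U'$, and that $\ip{u}{\cdot}\ip{v}{\cdot}\in\fa(\psi)$ for all $u\in U$ and $v\in U'$. Then $\psi(u+v)-\psi(u)-\psi(v)$ is a polynomial near the origin, and everywhere if the domain is $E$. Indeed, by mollification it equals $\int_0^1\!\int_0^1(\partial_u\partial_v\psi)(ru+sv)\,dr\,ds$.
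\end{enumerate}
The theorem follows by estimating the dimensions of the intersections $E_i\cap F_j$ in two ways.

\begin{lemma}\label{lem:cover}
Let \eqref{eq:model} and \eqref{eq:second} be models of the same law, and fix $i$. Suppose that $Y_i$ is locally irreducible, or that it is strongly irreducible and $\varphi_X$ has no zeros. Then $\sum_j\dim(E_i\cap F_j)\geq\dim E_i$, and equality forces $E_i\subset F_j$ for some $j$.
\end{lemma}

\begin{proof}
Let $B$ be a ball centered at $0$ on which $\varphi_X\neq0$, and take $B=\R^d$ in the second case. All characteristic functions in the two models have continuous logarithms on $B$, and
\begin{equation}\label{eq:logs}
\sum_{i'}\log\varphi_{Y_{i'}}-\sum_j\log\varphi_{Z_j}\quad\text{is a polynomial on }B.
\end{equation}
Put $E=E_i$, $G_j=E\cap F_j$, and $\psi=\log\varphi_{Y_i}|_{B\cap E}$. Let $\fb_j$ be the ideal generated by the forms $\ip{u}{\cdot}$ with $u\in E\ominus G_j$.

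A term of \eqref{eq:logs} with source subspace $K$ is annihilated by any derivative along $K^\perp$. On $\log\varphi_{Y_i}$, such a derivative acts through the orthogonal projection of its direction onto $E$. These projections fill $E\ominus(E\cap K)$, which is all of $E$ when $K=E_{i'}$ with $i'\neq i$. Applying one such derivative for every term other than the $i$th gives $\fm^{k-1}\fb_1\cdots\fb_l\subset\fa(\psi)$.

The $G_j$ intersect pairwise trivially, so $\fb_j+\fb_{j'}=\fm$ for $j\neq j'$. With $\mathfrak c=\fb_1\cdots\fb_{j-1}$, we have $\fm^{j-1}\subset\fb_j+\mathfrak c$, and therefore $\fm^{j-1}(\fb_j\cap\mathfrak c)\subset\fb_j\mathfrak c$. By induction on $j$, some power of $\fm$ multiplies $\bigcap_j\fb_j$ into $\fb_1\cdots\fb_l$. Now (P1) yields
\[
\fb_1\cap\dots\cap\fb_l\subset\fa(\psi).
\]

Suppose that the $G_j$ do not span $E$. Then $\ip{u}{\cdot}\in\fa(\psi)$ for some nonzero $u\in E$. If $\dim E=1$, then $\psi$ is a polynomial and $Y_i$ is Gaussian by Lemma~\ref{lem:marc}. Otherwise, (P2) gives \eqref{eq:factor} with $U=\R u$ and $U'=E\ominus U$, near the origin in the first case of the lemma and everywhere in the second. All of these are excluded, which proves the inequality.

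If equality holds, then $E=\bigoplus_jG_j$. Suppose that at least two summands are nonzero, and group the summands as $E=G\oplus G'$ with $G,G'\neq\{0\}$. For $u\in E\ominus G$ and $v\in E\ominus G'$, the product $\ip{u}{\cdot}\ip{v}{\cdot}$ lies in every $\fb_j$. Then (P2) gives the same contradiction.
\end{proof}

\begin{lemma}\label{lem:pack}
If the $E_i$ are $(m+1)$-wise independent and $\dim F\leq m$, then the subspaces $E_i\cap F$ are linearly independent.
\end{lemma}

\begin{proof}
Otherwise, choose a relation $\sum_{i\in I}c_i=0$ with nonzero $c_i\in E_i\cap F$ and with $|I|$ minimal. Any $|I|-1$ of these vectors are linearly independent, so $|I|\leq\dim F+1\leq m+1$. This contradicts the hypothesis.
\end{proof}

If $\max_j\dim F_j\leq m$, the two lemmas give
\[
\sum_i\dim E_i\leq\sum_{i,j}\dim(E_i\cap F_j)\leq\sum_j\dim F_j .
\]
If the outer terms agree, then each $E_i$ lies in one $F_j$ and meets the others trivially. Moreover, each $F_j$ is the direct sum of the $E_i$ that it contains. This proves Theorem~\ref{thm:over}.\qed

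\subsection{Proof of Theorem~\ref{thm:criterion}}\label{pf:criterion}
\textbf{Sufficiency of (ii).}
Let $E_0$ be the sum of the one-dimensional $E_i$, which we call lines, and let $\mathcal B$ index the remaining subspaces. By (ii), after a linear change of variables we may assume that $E_0$ and the $E_i$, $i\in\mathcal B$, are mutually orthogonal. Let $\pi$ be the orthogonal projection onto $E_0^\perp$.

Consider a model \eqref{eq:second} with $\dim F_j\leq m$ for all $j$. Non-Gaussian scalar sources are locally irreducible, so each line lies in exactly one $F_j$ by Lemma~\ref{lem:cover}. If $F_j$ contains $n_j$ lines, then $\dim(F_j\cap E_0)\geq n_j$ by Lemma~\ref{lem:pack}. Theorem~\ref{thm:noisy}, applied to $\pi X$, gives $\sum_j\dim\pi F_j\geq\sum_{i\in\mathcal B}\dim E_i$. Since $\dim F_j=\dim(F_j\cap E_0)+\dim\pi F_j$, the size inequality follows.

Suppose that the sizes agree. Then $F_j\cap E_0$ is the direct sum of the lines in $F_j$. Also $H_j\coloneqq\pi F_j=\bigoplus_{i\in I_j}E_i$, where the sets $I_j$ are disjoint, possibly empty, and cover $\mathcal B$. In particular, $F_j\subset E_0\oplus H_j$. It remains to prove that $H_j\subset F_j$.

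Let $w=w_0+u$ be orthogonal to $F_j$, where $w_0\in E_0$ and $u\in H_j$. Let $\varphi_0$ be the characteristic function of the sum of the scalar sources, and let $\phi$ be that of $\sum_{i\in I_j}Y_i$. For $t\in H_j$, evaluating both models at $t+sw$ gives
\[
\varphi_N(t+sw)\,\varphi_0(sw_0)\,\phi(t+su)=\varphi_M(t+sw)\,\varphi_{Z_j}(t)\prod_{j'\neq j}\varphi_{Z_{j'}}(sw_0).
\]
For small $s$ we may divide by $\varphi_0(sw_0)$. Using the case $s=0$ to eliminate $\varphi_{Z_j}(t)$, we obtain $\phi(t+su)=\phi(t)c(s)e^{s\ell(t)}$ for all $t\in H_j$, with $\ell$ real and linear. Setting $t=0$ gives $c(s)=\phi(su)$. By Lemma~\ref{lem:gdir}(i) and \eqref{eq:nogauss}, $u=0$. Thus every vector of $E_0\oplus H_j$ orthogonal to $F_j$ is orthogonal to $H_j$, and so $H_j\subset F_j$.

\medskip\noindent\textbf{Necessity of (ii).}
Choose $\kappa>0$ with $\kappa/(\kappa+1)>\alpha$. Let $\chi(s)=\exp(-(1-4s^2)^{-\kappa})$ for $|s|<1/2$, and let $\chi(s)=0$ elsewhere. This standard Gevrey bump satisfies $|\hat\chi(x)|\leq C\exp(-c|x|^{\kappa/(\kappa+1)})$. Let $f$ be the probability density proportional to $\hat\chi^2$. Its characteristic function $h$ is proportional to $\chi*\chi$, so it is positive on $(-1,1)$ and zero elsewhere.

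For $n\geq2$, and for $\omega\in\R^n$ with every $|\omega_r|>2$, consider the density
\begin{equation}\label{eq:modulated}
\big(1+\cos\ip{\omega}{x}\big)\prod_{r=1}^nf(x_r).
\end{equation}
With $g(s)=\prod_rh(s_r)$, its characteristic function is $g(s)+\frac12g(s-\omega)+\frac12g(s+\omega)$. This is nonzero exactly on the union $\Omega$ of the three disjoint open cubes $D$, $D+\omega$, and $D-\omega$, where $D=(-1,1)^n$.

We claim that \eqref{eq:modulated} is strongly irreducible. Given a factorization, let $P$ be the projection onto $U$ along $U'$. Then $x\in\Omega$ if and only if both $Px$ and $P'x$ lie in $\Omega$. Hence the convex set $PD+P'D$ lies in $\Omega$. It contains $0$, so it lies in $D$. This means that $\sum_{r'}(|P_{rr'}|+|P'_{rr'}|)\leq1$ for every row $r$. As $P_{rr}+P'_{rr}=1$, the matrix $P$ is diagonal. Then $P\omega\in\Omega$ has a zero coordinate and a coordinate of modulus greater than $2$. No point of $\Omega$ has both, which proves the claim.

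Now write $E_i$ as the range of an injective matrix $A_i$. If (ii) fails, there is a relation $\sum_iA_ic_i=0$ for which $I\coloneqq\{i\in\mathcal B:c_i\neq0\}$ is nonempty. Let $Y_i=A_iS_i$, where $S_i$ has density $f$ for the lines, and density \eqref{eq:modulated} with frequency $\omega_i$ for $i\in\mathcal B$. These sources have the required moments. Choose the frequencies successively so that
\begin{equation}\label{eq:lacunary}
|\ip{c_i}{\omega_i}|>\sum_{i'=1}^k\|c_{i'}\|_1+\sum_{i'\in I,\ i'<i}|\ip{c_{i'}}{\omega_{i'}}|,\qquad i\in I .
\end{equation}

Take $N=0$ and put $s_i=A_i^\intercal t$. Then $\varphi_X(t)$ is a linear combination of products $\prod_ig(s_i-\sigma_i\omega_i)$ with $\sigma_i\in\{0,\pm1\}$, where no shift occurs for the lines. Since $\sum_i\ip{c_i}{s_i}=0$, such a product can be nonzero only if
\[
\Big|\sum_{i\in I}\sigma_i\ip{c_i}{\omega_i}\Big|\leq\sum_i\|c_i\|_1 .
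\]
By \eqref{eq:lacunary}, this forces $\sigma_i=0$ for all $i\in I$. The law of $X$ is therefore unchanged when each $S_i$, $i\in I$, is replaced by a vector with i.i.d.\ coordinates of density $f$. Regarding these coordinates as separate sources gives a model of the same size that is not a coarsening.\qed

\medskip
In Example~\ref{ex:planes}, the relation among $a_1,\dots,a_{2k}$ has no zero coefficient, so $I$ contains every plane of either pairing. Both mixtures thus have the law of $\sum_r\xi_ra_r$, with the $\xi_r$ i.i.d.\ of density $f$.

\subsection{Proof of Theorem~\ref{thm:generic}}\label{pf:generic}
If $d\geq m(m+1)$, almost every arrangement is $(m+1)$-wise independent, and Theorem~\ref{thm:over} applies by Proposition~\ref{prop:classes}(b). Assume now that $2m\leq d\leq m^2+m-1$, and set $n=m+2$.

We show that for almost every $A=(A_1,\dots,A_k)$ there are vectors $c_{ij}\in E_i$, indexed by distinct $i,j\leq n$, with the following properties.
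\begin{enumerate}[(C1)]
\item For each $i$, any $m$ of the $m+1$ vectors $(c_{ij})_{j\neq i}$ are linearly independent.
\item For each $j$, we have $\sum_{i\neq j}c_{ij}=0$, and $F_j\coloneqq\operatorname{span}(c_{ij})_{i\neq j}$ has dimension $m$.
\item The subspaces $F_1,\dots,F_n,E_{n+1},\dots,E_k$ intersect pairwise trivially, as do $E_1,\dots,E_k$.
\end{enumerate}

\medskip\noindent\textbf{One configuration.}
Take the space with basis $(e_{ij})_{i\neq j}$, and form its quotient by all row sums $\sum_je_{ij}$ and all column sums $\sum_ie_{ij}$. The quotient has dimension $n(n-1)-(2n-1)=m^2+m-1$. Let $c_{ij}$ be the image of $e_{ij}$, and let $E_i$ be the span of row $i$.

The relations among the $c_{ij}$ have coefficients of the form $\lambda_i+\mu_j$. If such a relation is supported on two rows, it vanishes on at least two other rows, which forces $\mu$ to be constant. The relation is then a combination of the two row sums. The same holds for columns. This proves (C1), (C2), and (C3) for the first $n$ subspaces. Moreover, the column relations show that any $n-1$ of $E_1,\dots,E_n$ span the quotient.

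Because $d\geq2m$, a generic linear surjection onto $\R^d$ preserves all these properties. Appending generic subspaces $E_{n+1},\dots,E_k$ and choosing bases gives matrices $A^*=(A^*_i)$ and vectors $c_{ij}=A_i^*x^*_{ij}$ that satisfy (C1)--(C3).

\medskip\noindent\textbf{Almost every configuration.}
Let $A^{(j)}$ be the concatenation of the $A_i$ with $i\leq n$ and $i\neq j$. It has rank $d$ at $A=A^*$. Let $(x_{ij})_{i\neq j}$ be the orthogonal projection of $(x^*_{ij})_{i\neq j}$ onto $\ker A^{(j)}$, and put $c_{ij}=A_ix_{ij}$. On the set where every $A^{(j)}$ has rank $d$, these are rational functions of $A$ with $\sum_{i\neq j}c_{ij}=0$. The remaining conditions follow from the nonvanishing of certain minors. These minors are rational in $A$ and nonzero at $A^*$, so they are nonzero almost everywhere.

\medskip\noindent\textbf{The sources.}
Let $\xi_{ij}$ be i.i.d.\ uniform on $[-1,1]$. For $i,j\leq n$, put
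\[
Y_i=\sum_{j\neq i}\xi_{ij}c_{ij},\qquad Z_j=\sum_{i\neq j}\xi_{ij}c_{ij}.
\]
For $i>n$, let $Z_i=Y_i$ be uniform on the unit ball of $E_i$. Then $\sum_iY_i=\sum_jZ_j$, and the two models have the same size. For $j\leq n$, the $m$-dimensional space $F_j$ meets several $E_i$ nontrivially, so it equals none of them. The second model is thus not a coarsening.

It remains to check irreducibility. For $i>n$ this is Proposition~\ref{prop:classes}(c). For $i\leq n$, near the origin we have $\log\varphi_{Y_i}(t)=\sum_j\zeta(\ip{c_{ij}}{t})$, where $\zeta(s)=\log(\sin s/s)$. A factorization with $p=0$ would give
\[
\sum_{j\neq i}\ip{c_{ij}}{u}\ip{c_{ij}}{v}\,\zeta''(\ip{c_{ij}}{t})=0,\qquad u\in U,\ v\in U'.
\]
The $c_{ij}$ are pairwise non-collinear, so $m$ directional derivatives isolate any one term. Since $\zeta$ is not a polynomial, every coefficient vanishes. Each $c_{ij}$ then lies in $E_i\ominus U$ or in $E_i\ominus U'$. These are proper subspaces whose dimensions sum to $m$, so by (C1) they contain at most $m$ of the $m+1$ vectors. This contradiction completes the proof.\qed

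\section{Conclusion and Future Directions}
The decomposition of a random vector into irreducible independent subspaces is unique without any moment assumption. With the appropriate notion of irreducibility, it remains so under unknown Gaussian noise. Overcomplete ISA behaves differently from overcomplete ICA. Uniqueness holds for any number of sources from the usual classes, under a sharp condition on the arrangement, but it can fail for general laws as soon as a multidimensional source enters a linear relation.

Several questions remain. Our results concern population laws, and a quantitative form of Proposition~\ref{prop:commute} would be needed to obtain estimation rates. The overcomplete theorems compare only models whose subspaces intersect pairwise trivially; overlapping subspaces are not covered. Finally, we have not determined which light-tailed classes beyond the sub-Gaussian one allow noise-irreducibility to replace strong irreducibility in Proposition~\ref{prop:classes}(a).

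\appendix
\section{Proofs of Auxiliary Results}

\subsection{Proof of Lemma~\ref{lem:gdir}}\label{app:gdir}
(i) Iterating \eqref{eq:gdir} for a small $s$ gives
\[
\varphi(t+nsu)=\varphi(t)\,\varphi(su)^ne^{\binom n2s^2\ell_u(u)}\,e^{ns\ell_u(t)} .
\]
The case $t=0$ identifies the two middle factors with $\varphi(nsu)$.

(ii) Applying \eqref{eq:gdir} for $u$ and then for $v$ proves it for $u+v$, with $\ell_{u+v}=\ell_u+\ell_v$. Scalar multiples are immediate. Taking $t\in\R u$ shows that $s\mapsto\varphi(su)e^{-s^2\ell_u(u)/2}$ is multiplicative. It is also continuous and Hermitian, so it equals $e^{i\mu s}$ for a real $\mu$.

(iii) For $t\in PV$, \eqref{eq:split} gives
\[
\varphi(t+su)=\varphi(t+sPu)\,\varphi(sP'u)\,e^{b(t+sPu,\,sP'u)}.
\]
Insert this identity, and its case $t=0$, into \eqref{eq:gdir}. The factor $\varphi(sP'u)$ is nonzero because $\varphi(su)\neq0$. Cancelling it leaves $\varphi(t+sPu)=\varphi(t)\varphi(sPu)e^{s(\ell_u(t)-b(t,P'u))}$.

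(iv) Let $u\neq0$ be a Gaussian direction. If $\dim E=1$, then $Y$ is Gaussian by (ii). Suppose that $\dim E\geq2$. If $\ell_u(u)\neq0$, then $E=\R u\oplus\ker\ell_u$ is a factorization with $p=0$. If $\ell_u(u)=0$, then $\ip{u}{Y}$ is constant by (ii), and any complement of $\R u$ gives such a factorization.\qed

\subsection{Proof of Proposition~\ref{prop:classes}}\label{app:classes}
(a) The function $\varphi_Y$ is real-analytic on $E$, so an identity \eqref{eq:factor} near the origin holds everywhere.

(b) For a sub-Gaussian source, $\varphi_Y$ extends to an entire function of order at most $2$, and a local identity \eqref{eq:factor} extends to complex arguments. For fixed $u$ and $v$, the entire function $z\mapsto e^{p(zu,zv)}$ is a quotient of entire functions of order at most $2$. It therefore has order at most $2$ itself \cite[Chapter I]{levin}. Hence $\deg p\leq2$, contrary to noise-irreducibility. For a bounded source the order is at most $1$, so $p=0$, contrary to irreducibility.

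(c) We may assume that $Y$ is spherically symmetric in $\R^n$ with $n\geq2$. Suppose that \eqref{eq:factor} holds near the origin, and let $\psi=\log\varphi_Y$ on a small ball. The ideal $\fa(\psi)$ of Section~\ref{pf:over} is invariant under orthogonal maps. It contains a nonzero form $\ip{u}{x}\ip{v}{x}$, which is not a multiple of $\|x\|^2$. Subtracting a rotated copy gives a nonzero traceless quadratic form in $\fa(\psi)$.

The orthogonal group acts irreducibly on the traceless quadratic forms, so $\fa(\psi)$ contains $x_rx_{r'}$ and $x_r^2-x_{r'}^2$ for all $r\neq r'$. These generate every cubic monomial. By (P1), $\psi$ is a polynomial, and Lemma~\ref{lem:marc} shows that $Y$ is Gaussian, a contradiction.

Finally, let $Y$ be infinitely divisible. The L\'evy--Khintchine formula shows that $\varphi_Y$ has no zeros and that its continuous logarithm is $O(1+\|t\|^2)$. Any polynomial in \eqref{eq:factor} obeys the same bound, and so has degree at most $2$.\qed

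\end{document}
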